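# Oblivious Spectral Embeddings of Compositional Kernels via Stable Hadamard Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström methods approximate any kernel matrix with a number of features close to its statistical dimension $s$, but they must inspect the data. Whether an efficient feature map drawn in advance can do the same is an open question, with positive answers known for particular kernels on vectors. We answer it for kernels assembled from sums, products, pooling and powers. For circuits of polynomial degree, we construct oblivious embeddings whose dimension and evaluation time are nearly linear in $s$. We then allow exponentially large powers, nested to any depth with boundedly many pooling steps between them, and obtain dimension $O((s+\log(1/\delta))/\varepsilon^2)$ in polynomial time. The main tool is a new matrix inequality: large Hadamard powers of real correlation matrices are Lipschitz in relative spectral error, with a constant independent of the exponent. The results cover sequence kernels, Gaussian kernels on distributions, and ReLU convolutional neural tangent kernels of arbitrary depth.

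## 1 Introduction

Much of the flexibility of kernel methods comes from their closure rules. Kernels can be added, multiplied, averaged over the parts of an object, and passed through power series with nonnegative coefficients. Repeating these operations produces kernels on strings (Lodhi et al., 2002), on distributions (Muandet et al., 2012), and on images processed by infinitely wide networks (Daniely et al., 2016; Arora et al., 2019). Such kernels are expensive to evaluate, so approximating them is especially valuable.

Approximation methods fall into two groups. *Adaptive* methods select landmarks from the data. They give a spectral approximation of any kernel matrix with $\tilde O(s)$ features (Musco and Musco, 2017). *Oblivious* methods, such as random Fourier features (Rahimi and Recht, 2007), draw the feature map before seeing any data, which suits streaming and distributed learning. Their general spectral guarantees require a number of features polynomial in $n/\lambda$, where $n$ is the sample size and $\lambda$ the ridge parameter. This can be far larger than $s$.

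Erdélyi et al. (2020), following Avron et al. (2017) and Ahle et al. (2020), identify the necessity of this gap as a major open question. Ahle et al. close the gap for polynomial kernels and for Gaussian kernels on data of small radius. Erdélyi et al. treat one-dimensional Gaussian and Cauchy kernels, in time polynomial in $s$. For deep convolutional kernels and nonlinear kernels on distributions, the oblivious guarantees known to us control only individual matrix entries. We give a positive answer for compositional kernels through three contributions.

1. In Section 3, we embed every kernel circuit of polynomial degree in time nearly linear in $s$. Gates may be reused and pooled without restriction.
2. In Section 4, we prove a stability inequality for Hadamard powers. We use it to embed circuits with arbitrarily large exponents, at a cost polynomial in their bit length.
3. In Section 5, we apply these results to sequences, distributions and images. In particular, the cost of a spectral embedding of the convolutional neural tangent kernel drops from polynomial in $n/\lambda$ to polynomial in $s$ and $\log(n/\lambda)$, while remaining polynomial in the depth.

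## 2 Problem Setup and State-of-the-Art

### 2.1 Notation

All matrices and Hilbert spaces are real. We write $\preceq$ for the positive semidefinite (PSD) order, $K^+$ for the pseudoinverse, $K\circ K'$ for the entrywise product and $K^{\circ t}$ for the entrywise power. A *correlation matrix* is a PSD matrix with unit diagonal. For a PSD matrix $\Gamma$ with positive diagonal, let $\bar\Gamma_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$.

We measure relative error by Thompson's metric
$$d(K,K')=\inf\{\rho\ge0:\ e^{-\rho}K\preceq K'\preceq e^{\rho}K\}.$$
The definition and the Schur product theorem give
$$
\begin{aligned}
d(K_1+K_2,K_1'+K_2')&\le\max\{d(K_1,K_1'),d(K_2,K_2')\},\\
d(K_1\circ K_2,K_1'\circ K_2')&\le d(K_1,K_1')+d(K_2,K_2'),\\
d(MKM^\top,MK'M^\top)&\le d(K,K').
\end{aligned}\tag{1}
$$
The letters $c$ and $C$, when used as constants, are absolute. The notation $\tilde O$ hides polylogarithmic factors. Running times count operations on real numbers.

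### 2.2 Oblivious spectral embeddings

The statistical dimension of a kernel matrix $K$ is $s_\lambda(K)=\operatorname{tr}\big(K(K+\lambda I)^+\big)$, so $s_0(K)$ is its rank. Fix integers $1\le s\le n$ and reals $\varepsilon,\delta\in(0,1/2)$.

**Definition 1.** An *$(s,\varepsilon,\delta)$-embedding* of a kernel is a random map $z$ into a Euclidean space, drawn independently of the data, with the following property. For any $x_1,\dots,x_n$ and $\lambda\ge0$ with $s_\lambda(K)\le s$, the matrix $\tilde K_{ij}=\langle z(x_i),z(x_j)\rangle$ satisfies
$$(1-\varepsilon)(K+\lambda I)\preceq\tilde K+\lambda I\preceq(1+\varepsilon)(K+\lambda I)\tag{2}$$
with probability at least $1-\delta$.

Guarantee (2) yields risk bounds and preconditioners for kernel ridge regression (Avron et al., 2017).

### 2.3 Kernel circuits

A *kernel circuit* is a directed acyclic graph with one output gate. Each gate $g$ has a domain, a feature map $\phi_g$, and the kernel $k_g(u,v)=\langle\phi_g(u),\phi_g(v)\rangle$. In the table, $a$ and $b$ are earlier gates.

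| Gate | Feature $\phi_g(u)$ | Degree |
|---|---|---|
| Input | an explicit finite-dimensional vector | $1$ |
| Scaling | $w(u)\phi_a(u)$ | $\deg a$ |
| Sum | $\phi_a(u)\oplus\phi_b(u)$ | $\max(\deg a,\deg b)$ |
| Product | $\phi_a(u)\otimes\phi_b(u)$ | $\deg a+\deg b$ |
| Pooling | a finite sum $\sum_j w_j(u)\phi_a(v_j(u))$ | $\deg a$ |
| Power | $\phi_a(u)^{\otimes t}$, where $k_a(u,u)=1$ for all $u$ | $1$ |

The weights are arbitrary real functions, and only pooling gates change the domain. A power gate *resets* the degree to one, however large its exponent is.

Let $S$ be the number of gates and $D$ their largest degree. We assume that evaluating the output at one data point needs each gate at no more than $W$ arguments, and needs at most $T\ge S,W$ vector operations. An input vector is charged its length. Each addition, scaling, concatenation, tensor product or tensor power is charged one. The theorems exclude the time to compute the weights and input vectors, and the applications include it.

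### 2.4 Bottlenecks of existing embeddings

Random features and sketches have been developed for compositional kernels (Daniely et al., 2017), kernels on distributions (Sutherland et al., 2016), and convolutional neural tangent kernels (Zandieh et al., 2021). These works bound entrywise errors. Deducing (2) from such a bound requires accuracy about $\varepsilon\lambda/n$, and hence time polynomial in $n/\lambda$.

The recursive sketch of Ahle et al. (2020) does give (2) with nearly linear dependence on $s$. Related sketches handle tensor networks (Ma and Solomonik, 2022), and Song et al. (2021) accelerate tensor powers by repeated squaring. Their costs grow polynomially with the number of tensor factors. For a deep ReLU kernel, a direct polynomial expansion has degree exponential in the depth.

## 3 Sketching Circuits of Polynomial Degree

We begin with circuits that have no power gates. All proofs are given in Appendix A.

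### 3.1 Construction

We use the TensorSRHT of Ahle et al. (2020). For $y\in\mathbb R^a$ and $y'\in\mathbb R^b$, padded so that $a,b$ are powers of two, let
$$\Pi(y\otimes y')=m^{-1/2}\big((H\Sigma y)_{\alpha_i}(H'\Sigma'y')_{\beta_i}\big)_{i=1}^m.\tag{3}$$
Here $H,H'$ are $\pm1$ Hadamard matrices, $\Sigma,\Sigma'$ are random diagonal sign matrices, and the index pairs $(\alpha_i,\beta_i)$ are independent and uniform. Evaluation takes time $\tilde O(a+b+m)$. The case $b=1$ sketches a single vector.

Reusing a gate can place the same sketch in both factors of a product. To prevent this, we make copies $(g,o)$ indexed by offsets $0\le o<D$. The output has offset $0$. A copy $(g,o)$ of a product gate reads $(a,o)$ and $(b,o+\deg a)$. Every other copy reads its arguments at offset $o$. Each copy of an input, sum or product gate is followed by its own independent sketch (3). One further sketch compresses the output.

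### 3.2 Computation and scalability

**Theorem 1.** *Every kernel circuit without power gates has an $(s,\varepsilon,\delta)$-embedding of dimension $\tilde O(s/\varepsilon^2)$ that is evaluated at a point in time $\tilde O(TS^2D^3\,s/\varepsilon^2)$. The hidden factors are polynomial in $\log(nTD/(\varepsilon\delta))$ and do not depend on $\lambda$.*

Pooling is performed directly on sketches. Thus $T$ grows linearly with the number of pooled parts, whereas direct evaluation of a pooled kernel visits all pairs of parts.

## 4 Unbounded Degree with Stable Hadamard Powers

### 4.1 A stability inequality

By (1), a $t$-th power multiplies relative error by at most $t$, and rescaling the matrix shows that this bound is attained. The next theorem shows that normalizing the diagonal removes the dependence on $t$.

**Theorem 2.** *Let $\Gamma,\Gamma'$ be real $N\times N$ PSD matrices with positive diagonals, and let $A=7N^{7/2}$. For every integer $t>2N^3$,*
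$$d\big(\bar\Gamma^{\circ t},\bar\Gamma'^{\,\circ t}\big)\le A\,d(\Gamma,\Gamma').\tag{4}$$
*Consequently, for all correlation matrices $X,X'$ and any finite sequence of PSD matrices $R_0,R_1,\dots$,*
$$d\Big(\sum_tR_t\circ X^{\circ t},\ \sum_tR_t\circ X'^{\,\circ t}\Big)\le A\,d(X,X').\tag{5}$$

**Remark 1.** Some lower bound on $t$ is needed in (4). At $t=1$, normalization can give two matrices with a common null space different null spaces. We therefore normalize a sketch only when it will afterwards be raised to a large power.

### 4.2 The embedding algorithm

Set $N=4sW$ and $p=2N^3+1$. We evaluate the circuit with an independent sketch after every input, sum and product gate. No copies are needed. Power gates use the following procedure, in which every step has its own independent sketch.

**Algorithm 1** (power gate with exponent $t\ge p$ and sketched argument $z$).

1. Write $t=pq+r$ with $q\ge0$ and $p\le r<2p$. Set $y_0=z/\|z\|$.
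2. If $q\ge1$, follow the square-and-multiply chain from $1$ to $q$. At step $j$, form $\Pi_j(y_{j-1}\otimes y_{j-1})$ or $\Pi_j(y_{j-1}\otimes y_0)$, and normalize it to a unit vector $y_j$. Call the last vector $y$.
3. Return a sketch of $y^{\otimes p}\otimes y_0^{\otimes r}$, formed one factor at a time without normalization. Omit $y$ if $q=0$.

The output of the circuit is finally multiplied by a Gaussian matrix.

### 4.3 Computational complexity

Let $t_{\max}$ be the largest exponent. Let $h$ be the largest number of pooling gates on a directed path between two power gates, with $h=0$ if there is no such path.

**Theorem 3.** *Every kernel circuit whose exponents all exceed $2(4sW)^3$ has an $(s,\varepsilon,\delta)$-embedding of dimension $O((s+\log(1/\delta))/\varepsilon^2)$ that is evaluated at a point in time*
$$(2sTD)^{O(h+1)}\cdot\operatorname{poly}\big(1/\varepsilon,\ \log t_{\max},\ \log(n/\delta)\big).$$

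Smaller powers are written with product gates and count towards $D$. Nesting power gates causes no exponential loss, because (5) applies to the whole nested polynomial at once. The bound involves neither $\lambda$ nor the conditioning of $K$, and it includes $\lambda=0$.

## 5 Applications

### 5.1 Kernels on sequences

For $x=(x_1,\dots,x_L)$ with $x_i\in\mathbb R^d$, consider the feature
$$\phi(x)=\sum_{i_1<\dots<i_r}\gamma^{\,i_r-i_1}x_{i_1}\otimes\cdots\otimes x_{i_r}.$$
With one-hot vectors, this gives the subsequence kernel of Lodhi et al. (2002), up to a constant factor.

**Corollary 1.** *This kernel has an $(s,\varepsilon,\delta)$-embedding of dimension $\tilde O(s/\varepsilon^2)$ and evaluation time $\tilde O(L(d+r)r^5s/\varepsilon^2)$.*

The next two kernels are approximated by circuits. We therefore fix $\lambda>0$, assume $s_\lambda(K)\le s$, and write $\Lambda=\log\big(n(1+1/\lambda)/(\varepsilon\delta)\big)$.

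### 5.2 Kernels on distributions

Let each data point $x$ be a bag of at most $B$ vectors in $\mathbb R^d$ of norm at most $R$. Let $\mu_x$ be its mean embedding under the Gaussian kernel of unit bandwidth. For $R\ge1\ge\tau>0$, set
$$k(x,y)=\exp\big(-\|\mu_x-\mu_y\|^2/(2\tau^2)\big).$$

**Corollary 2.** *An oblivious map achieves (2) with probability $1-\delta$ using either*

- *dimension $\tilde O(s/\varepsilon^2)$ and time $\tilde O(B^2d+Bds/\varepsilon^2)\cdot\operatorname{poly}(R,1/\tau,\Lambda)$ per bag, or*
- *dimension $O((s+\log(1/\delta))/\varepsilon^2)$ and time $\operatorname{poly}(B,d,s,1/\varepsilon,\log(R/\tau),\Lambda)$ per bag.*

For comparison, directly evaluating this kernel against $s$ Nyström landmarks costs $\Theta(sB^2d)$ per bag.

### 5.3 Deep convolutional neural tangent kernels

An image $x$ has $P$ pixels $x_i\in\mathbb R^d$ of norm at most one, indexed by a discrete torus. Write $u=(x,i)$, $v=(y,j)$ and $u+o=(x,i+o)$. Let $\operatorname{avg}_o$ denote the average over the filter offsets. Define
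$$\kappa_0(c)=1-\frac{\arccos c}{\pi},\qquad\kappa_1(c)=\frac{\sqrt{1-c^2}}{\pi}+c\,\kappa_0(c).$$
Start from $\Sigma_0(u,v)=\Theta_0(u,v)=\operatorname{avg}_o\langle x_{i+o},y_{j+o}\rangle$. Write $\Sigma_r(u,v)=\sigma_r(u)\sigma_r(v)C_r(u,v)$ with $\sigma_r\ge0$ and $C_r(u,u)=1$, and set
$$
\begin{aligned}
\Sigma_{r+1}(u,v)&=\operatorname{avg}_o\ \sigma_r(u+o)\,\sigma_r(v+o)\,\kappa_1\big(C_r(u+o,v+o)\big),\\
\Theta_{r+1}(u,v)&=\Sigma_{r+1}(u,v)+\operatorname{avg}_o\ \big[\Theta_r\,\kappa_0(C_r)\big](u+o,v+o).
\end{aligned}\tag{6}
$$
Then $k(x,y)=P^{-2}\sum_{i,j}\Theta_\ell((x,i),(y,j))$ is the ReLU convolutional neural tangent kernel with global average pooling (Arora et al., 2019), up to conventions for padding and the end layers.

**Corollary 3.** *An oblivious map of dimension $O((s+\log(1/\delta))/\varepsilon^2)$ achieves (2) for this kernel with probability $1-\delta$. It is evaluated in time $\operatorname{poly}(\ell,P,d,s,1/\varepsilon,\Lambda)$ per image.*

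## 6 Discussion and Conclusion

For a broad class of compositional kernels, a polynomial-time feature map can reach the statistical dimension without seeing the data. The time is nearly linear in $s$ for circuits of polynomial degree. The stability of Hadamard powers extends the result to narrow bandwidths and deep ReLU networks.

The results have three limitations. The polynomial in Theorem 3 has a large exponent, so that theorem does not match the speed of Nyström methods. Its cost is exponential in $h$. Finally, it does not cover all circuits of exponential degree, such as long chains of squarings interleaved with sums. We leave these questions open.

## Appendix A Technical Details

### A.1 The tensor sketch

The spectral part of the next lemma is essentially due to Ahle et al. (2020). We include a proof because we also need the trace estimate.

**Lemma 1.** *Let $V:\mathbb R^n\to\mathbb R^a\otimes\mathbb R^b\otimes\mathcal H$ be linear. Put $\Gamma=V^*V$ and $\Gamma'=V^*(\Pi^\top\Pi\otimes I)V$. Suppose that $\Gamma\preceq\Omega$ and $\operatorname{tr}(\Omega^+\Gamma)\le s$, where $s\ge1$. If $0<\eta\le1$ and $m\ge C\eta^{-2}s\log^3(2nab/\delta)$, then with probability $1-\delta$,*
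$$\pm(\Gamma'-\Gamma)\preceq\eta\,\Omega,\qquad|\operatorname{tr}(\Omega^+(\Gamma'-\Gamma))|\le\eta s.$$

*Proof.* Since $\ker\Omega\subseteq\ker V$, we may replace $V$ by $V(\Omega^+)^{1/2}$ and $\Omega$ by $I$. Then $\|V\|\le1$ and $\|V\|_F^2\le s$. Split $V$ into blocks $V_{\alpha\beta}:\mathbb R^n\to\mathcal H$ and put
$$U_{\alpha\beta}=\sum_{\alpha',\beta'}H_{\alpha\alpha'}H'_{\beta\beta'}\Sigma_{\alpha'\alpha'}\Sigma'_{\beta'\beta'}V_{\alpha'\beta'}.$$
By orthogonality, the average of $U_{\alpha\beta}^*U_{\alpha\beta}$ over all pairs is $\Gamma$. The matrix $\Gamma'$ is the average over the $m$ sampled pairs.

Each $U_{\alpha\beta}$ is a Hilbert-valued quadratic polynomial in independent signs, with $\mathbb E\|U_{\alpha\beta}\|_F^2\le s$. Hypercontractivity gives $(\mathbb E\|U_{\alpha\beta}\|_F^q)^{1/q}\le(q-1)\sqrt s$ for $q\ge2$. Markov's inequality and a union bound then give
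$$\max_{\alpha,\beta}\|U_{\alpha\beta}\|_F^2\le\nu:=Cs\log^2(2ab/\delta)$$
with probability $1-\delta/2$.

Condition on such signs. The sampled matrices are independent and PSD, with trace at most $\nu$. Their mean has norm at most $1$ and trace at most $s$. By the matrix Bernstein inequality (Tropp, 2012) and its scalar version, each claimed estimate fails with probability at most $2n\exp(-cm\eta^2/\nu)\le\delta/4$. ∎

### A.2 Proof of Theorem 1

By induction, a copy $(g,o)$ depends only on copies with offsets in $[o,o+\deg g)$. Hence the two arguments of a product depend on disjoint sets of copies.

Switch on the at most $SD$ sketches in topological order. Let $K_j$ be the output Gram matrix when the first $j$ are on and all remaining operations are exact, so that $K_0=K$. Condition on the first $j-1$ sketches. As a function of the $j$-th sketch $\Pi$, the output feature has the form
$$\phi^0(x)\oplus(\Pi\otimes I)V(x),$$
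up to a rearrangement of coordinates. Indeed, this form is preserved by scaling, pooling and direct sums. It is also preserved by tensoring with a feature that does not depend on $\Pi$, and disjointness ensures that no other products occur. Thus $K_j-K_{j-1}=\Gamma'-\Gamma$ in the notation of Lemma 1, with $\Gamma\preceq K_{j-1}$.

Take $\Omega=2(K+\lambda I)$ and $\eta=\varepsilon/(8SD)$, and allow failure probability $\delta/(2SD)$ per sketch. Lemma 1 gives inductively
$$\pm(K_j-K)\preceq j\eta\,\Omega,\qquad\operatorname{tr}(\Omega^+K_j)\le s/2+j\eta s.$$
These bounds imply $K_j\preceq\Omega$ and $\operatorname{tr}(\Omega^+K_j)\le s$, as the next step requires. Apply the final sketch with $\eta=\varepsilon/4$ and failure probability $\delta/2$. It has dimension $\tilde O(s/\varepsilon^2)$, and the total error is at most $(3\varepsilon/8)\Omega$, which proves (2).

The inner sketches have dimension $\tilde O(S^2D^2s/\varepsilon^2)$. The copied circuit performs at most $TD$ vector operations, which gives the running time. ∎

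### A.3 Gram–Schmidt distances of tensor powers

Let $\varphi_1,\dots,\varphi_N$ be linearly independent unit vectors in $\mathbb R^N$. Let $c_i(t)$ be the distance from $\varphi_i^{\otimes t}$ to $\mathcal W_t=\operatorname{span}\{\varphi_j^{\otimes t}:j<i\}$.

**Lemma 2.** *For $t\ge2$, we have $c_i(t-1)^2/c_i(t)^2\ge1-(i-1)(N-1)/t$.*

*Proof.* Let $\psi$ be the component of $\varphi_i^{\otimes t}$ orthogonal to $\mathcal W_t$, scaled to unit length. Let $Q$ be the orthogonal projection onto $\mathbb R^N\otimes\mathcal W_{t-1}$. Its range contains $\mathcal W_t$, so
$$\|(I-Q)\psi\|=c_i(t-1)/c_i(t).$$

Let $\mathsf S$ be the projection onto symmetric tensors. An orthonormal basis of $\mathcal W_t$, together with $\psi$, is an orthonormal family of symmetric tensors. Therefore
$$(i-1)+\|Q\psi\|^2\le\operatorname{tr}(\mathsf SQ).$$

The trace is a standard computation (see Harrow, 2013). Let $w$ be a symmetric unit tensor of order $t-1$. On $e_a\otimes w$, the map $\mathsf S$ averages the identity and the $t-1$ swaps of the first factor with another. In $\sum_a\langle e_a\otimes w,\mathsf S(e_a\otimes w)\rangle$, the identity contributes $N/t$ and each swap contributes $1/t$. Summing over an orthonormal basis of $\mathcal W_{t-1}$ gives $\operatorname{tr}(\mathsf SQ)=(i-1)(N+t-1)/t$. Hence $\|Q\psi\|^2\le(i-1)(N-1)/t$. ∎

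### A.4 Proof of Theorem 2

**Reduction to a derivative.** Assume $d(\Gamma,\Gamma')<\infty$. Adding $\xi I$ to both matrices does not increase their distance, and the claimed PSD inequalities pass to the limit $\xi\downarrow0$. So assume both are positive definite.

Join them by $\Gamma_\theta=\Gamma^{1/2}e^{\theta Z}\Gamma^{1/2}$, where $Z=\log(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})$. This path satisfies $\pm\dot\Gamma_\theta\preceq d(\Gamma,\Gamma')\Gamma_\theta$. By integration of $\log(v^\top\bar\Gamma_\theta^{\circ t}v)$, it suffices to prove
$$\pm\dot\Gamma_\theta\preceq\Gamma_\theta\quad\Longrightarrow\quad\pm Y\preceq A\,\bar\Gamma_\theta^{\circ t},\qquad Y:=\tfrac{d}{d\theta}\bar\Gamma_\theta^{\circ t}.$$

Fix $\theta$. After a congruence by a fixed diagonal matrix, $\Gamma_\theta$ is the Gram matrix $G$ of linearly independent unit vectors $\varphi_i\in\mathbb R^N$. Its derivative $F$ has entries $F_{ij}=\varphi_i^\top E\varphi_j$, with $E$ symmetric and $\|E\|\le1$. Choose coordinates in which $E$ is diagonal. Write $G_t=G^{\circ t}$, $M=\operatorname{diag}(F_{ii})$ and $\{M,X\}=MX+XM$. Then
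$$2Y=2t\,G_{t-1}\circ F-t\{M,G_t\}.\tag{7}$$

**Positive matrices from rotations.** For an antisymmetric matrix $\Xi$, the vectors $\frac{d}{d\alpha}(e^{\alpha\Xi}\varphi_i)^{\otimes t}\big|_{\alpha=0}$ have inner products
$$t\,G_{ij}^{t-1}\langle\Xi\varphi_i,\Xi\varphi_j\rangle-t(t-1)G_{ij}^{t-2}\langle\varphi_i,\Xi\varphi_j\rangle^2.$$
Fix $a$ and sum over $\Xi=e_ae_b^\top-e_be_a^\top$ with $b\ne a$. The two sums that appear are
$$\sum_{b\ne a}\langle\Xi\varphi_i,\Xi\varphi_j\rangle=G_{ij}+(N-2)\varphi_{ia}\varphi_{ja},\qquad
\sum_{b\ne a}\langle\varphi_i,\Xi\varphi_j\rangle^2=\varphi_{ia}^2+\varphi_{ja}^2-2G_{ij}\varphi_{ia}\varphi_{ja}.$$
Dividing by $t$ shows that the following matrix is PSD:
$$(L_a)_{ij}=G_{ij}^t+(2t+N-4)G_{ij}^{t-1}\varphi_{ia}\varphi_{ja}-(t-1)G_{ij}^{t-2}(\varphi_{ia}^2+\varphi_{ja}^2).$$
With $\Delta=(t-1)(G_t-G_{t-2})$, we obtain
$$L:=\sum_aL_a=2(N-1)G_t+2\Delta,\tag{8}$$
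$$\sum_aE_{aa}L_a=(\operatorname{tr}E)G_t+(2t+N-4)G_{t-1}\circ F-(t-1)\{M,G_{t-2}\}.\tag{9}$$

**Bounding $L$ by its trace.** Let $G_t=U_t^\top U_t$ be the Cholesky factorization, so that $(U_t)_{ii}=c_i(t)$. The matrix $U_{t-2}U_t^{-1}$ is triangular. Applying Lemma 2 twice gives
$$\operatorname{tr}(G_t^{-1}G_{t-2})=\|U_{t-2}U_t^{-1}\|_F^2\ge\sum_i\frac{c_i(t-2)^2}{c_i(t)^2}\ge N-\frac{N(N-1)^2}{t-1}.$$
Hence $\operatorname{tr}(G_t^{-1}L)\le2N(N-1)+2N(N-1)^2\le2N^3$. Since $L\succeq0$, this bound and (8) imply
$$L\preceq2N^3G_t,\qquad\pm\Delta\preceq N^3G_t.\tag{10}$$
As $t-1\ge2N^3$, it follows that $G_t\preceq2G_{t-2}$.

**Bounding the diagonal multiplier.** The vector $f=(F_{ii})_i$ has entries $\langle E,\varphi_i\otimes\varphi_i\rangle$. Thus $ff^\top\preceq\|E\|_F^2G_2\preceq NG_2$, and
$$MG_tM\preceq2MG_{t-2}M=2(ff^\top)\circ G_{t-2}\preceq2NG_t.$$
Equivalently, $\|G_t^{1/2}MG_t^{-1/2}\|\le\sqrt{2N}$. Therefore $\pm X\preceq\alpha G_t$ implies $\pm\{M,X\}\preceq2\alpha\sqrt{2N}\,G_t$.

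**Conclusion.** Combining (7) and (9) gives
$$2Y=\sum_aE_{aa}L_a-(\operatorname{tr}E)G_t-(N-4)G_{t-1}\circ F-\{M,\Delta+G_t\}.$$
We have $\pm\sum_aE_{aa}L_a\preceq L$ and $\pm G_{t-1}\circ F\preceq G_t$. By (10),
$$\pm2Y\preceq\big[2N^3+N+(N+4)+2\sqrt{2N}(N^3+1)\big]G_t\preceq14N^{7/2}G_t.$$
This proves (4). For (5), use (4) when $t>2N^3$. Otherwise (1) gives the factor $t\le A$. Then apply (1) to the products with $R_t$ and to their sum. ∎

### A.5 Perturbation through a circuit

Fix at most $4s$ data points. Each gate is then needed at no more than $N=4sW$ arguments. Let $K_g$ and $\hat K_g$ be its true and computed Gram matrices on these arguments, and let $A=7N^{7/2}$. In this subsection, assume that every sketch changes the Gram matrix of the vectors it receives by at most $\eta$ in the metric $d$. Put
$$\eta'=(3p+2A\log_2t_{\max})\,\eta.$$

**Lemma 3.** *If Algorithm 1 receives nonzero vectors with Gram matrix $\Gamma$, then the Gram matrix of its outputs is within distance $\eta'$ of $\bar\Gamma^{\circ t}$.*

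*Proof.* Let $Y_j$ be the Gram matrix of the vectors $y_j$, and let $q_j$ be the exponent reached at step $j$, with $q_0=1$. We claim that
$$d\big(Y_j^{\circ b},Y_0^{\circ q_jb}\big)\le jA\eta\quad\text{for every integer }b\ge p.$$
At a squaring step, (4) puts $Y_j^{\circ b}$ within $A\eta$ of $Y_{j-1}^{\circ2b}$, and we use the induction hypothesis with $2b$. At a multiplication step, (4) puts it within $A\eta$ of $Y_{j-1}^{\circ b}\circ Y_0^{\circ b}$, and we use the hypothesis with $b$ together with (1).

The chain has at most $2\log_2t$ steps. Take $b=p$. The last stage uses fewer than $3p$ sketches, and by (1) each adds at most $\eta$. ∎

**Lemma 4.** *At the output gate, $d(\hat K,K)\le(2SDA^2)^{h+2}(\eta'+S\eta)$.*

*Proof.* We first record a consequence of (1). Suppose the computed outputs of the power gates are within $\rho$ of some reference matrices. Then any gate $g$ is within
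$$\deg(g)(\rho+S\eta)\tag{11}$$
of the value obtained by exact evaluation from those references. This follows by induction in topological order, with the position of $g$ in place of $S$.

For a power gate $g$ with argument $a$ and exponent $t$, let $X_g$ be the $t$-th Hadamard power of the normalization of $\hat K_a$. It is a correlation matrix, and $d(\hat K_g,X_g)\le\eta'$ by Lemma 3.

Define the *level* of a power gate as the largest number of pooling gates on a path from a power gate to it. A path between two power gates of equal level contains no pooling gate. Let $\rho_j$ be the largest value of $d(X_g,K_g)$ over levels at most $j$, with $\rho_{-1}=0$. We bound $\rho_j$ in two steps.

*Local error.* Let $g$ have level $j$, argument $a$ and exponent $t$. Evaluate $a$ exactly, assigning true values to the power gates of lower level and the values $X$ to those of level $j$. Call the result $F_a$. No pooling separates the latter gates from $a$, and their diagonals are correct. Hence $F_a$ has the same unit diagonal as $K_a$. By (11),
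$$d(\hat K_a,F_a)\le\xi:=D(\rho_{j-1}+\eta'+S\eta).$$
In particular, $\hat K_a$ has positive diagonal, so $X_g$ is well defined by induction in topological order. By (4), $d(X_g,F_a^{\circ t})\le A\xi$.

*Propagation.* List the level-$j$ power gates on which $g$ depends as $g_1,\dots,g_r=g$, in topological order. Restrict their matrices to the arguments of $g$. Let $Z_i$ be the value of $g$ when $g_1,\dots,g_i$ are assigned their values $X$ and all other operations are exact. Then $Z_0=K_g$ and $Z_r=X_g$.

With $g_1,\dots,g_{i-1}$ fixed, the value of $g$ is an entrywise polynomial in the value of $g_i$ with PSD coefficients, because no pooling lies between them. The matrices $Z_{i-1}$ and $Z_i$ are the values of this polynomial at two correlation matrices. By the local estimate, those two matrices are within $A\xi$ of each other. Hence (5) gives $d(Z_{i-1},Z_i)\le A^2\xi$.

It follows that $\rho_j\le SDA^2(\rho_{j-1}+\eta'+S\eta)$. Iterate up to $j=h$ and apply (11) at the output. ∎

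### A.6 From small subsets to the statistical dimension

**Lemma 5.** *If $s_\lambda(K)\le s$, there is a set $J$ of at most $2s$ indices with the following property. Let $\tilde K$ be PSD and $\gamma\le1$. Suppose that $\pm(\tilde K-K)\preceq\gamma K$ holds on every principal submatrix indexed by $J\cup\{i,j\}$. Then*
$$\pm(\tilde K-K)\preceq\gamma(1+2s)(K+\lambda I),\qquad s_\lambda(\tilde K)\le6s.$$

*Proof.* Write $\|v\|_K^2=v^\top Kv$. Given $J$, decompose $e_i=b_i+r_i$, where $b_i$ is supported on $J$ and $r_i$ is $K$-orthogonal to every vector supported on $J$. We choose $J$ so that
$$|J|\le2s,\qquad\sum_i\|r_i\|_K^2\le2s\lambda.$$

For $\lambda=0$, take indices whose features form a basis. For $\lambda>0$, we use a known identity for determinantal sampling (Dereziński et al., 2020). Draw $J$ with probability proportional to $\det(K_J/\lambda)$. Differentiating $\log\det(I+\theta K/\lambda)$ at $\theta=1$ gives $\mathbb E|J|=s_\lambda(K)$. For $i\notin J$, we have $\|r_i\|_K^2=\det K_{J\cup\{i\}}/\det K_J$. Summing over the pairs $(J,i)$ gives $\mathbb E\sum_i\|r_i\|_K^2/\lambda=\mathbb E|J|$. So some $J$ has $|J|+\sum_i\|r_i\|_K^2/\lambda\le2s$.

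If $v,w$ are supported on a common set $J\cup\{i,j\}$, the hypothesis gives $|v^\top(\tilde K-K)w|\le\gamma\|v\|_K\|w\|_K$. An arbitrary $v$ can be written as $b+\sum_iv_ir_i$, with $b$ supported on $J$ and $\|b\|_K\le\|v\|_K$. Expanding the quadratic form and applying Cauchy–Schwarz twice gives
$$|v^\top(\tilde K-K)v|\le\gamma\big(\|v\|_K+\sqrt{2s\lambda}\,\|v\|_2\big)^2\le\gamma(1+2s)\,v^\top(K+\lambda I)v.$$

Finally, the matrix with columns $\tilde K^{1/2}b_i$ has rank at most $|J|$. By the Eckart–Young theorem, the eigenvalues of $\tilde K$ after the first $|J|$ sum to at most $\sum_i\|r_i\|_{\tilde K}^2\le4s\lambda$. Thus $s_\lambda(\tilde K)\le6s$. ∎

**Proof of Theorem 3.** Choose $\eta$ so that the bound in Lemma 4 is $\varepsilon/(18s)$. Fix one of the at most $n^2$ sets $J\cup\{i,j\}$, each of which has at most $4s$ points. Apply Lemma 1 to each sketch, conditionally on the earlier ones, with $\Omega=\Gamma$, trace bound $N$ and accuracy $\eta/2$. There are at most $S(3p+2\log_2t_{\max})$ sketches. Dimension $\tilde O(N/\eta^2)$ therefore ensures the assumption of Section A.5 for all these sets at once, with probability $1-\delta/2$.

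Lemma 4 now gives the hypothesis of Lemma 5 with $\gamma=\varepsilon/(9s)$. Hence the Gram matrix $\tilde K=Z^\top Z$ of the circuit's outputs satisfies (2) with error $\varepsilon/3$, and $s_\lambda(\tilde K)\le6s$. The set $J$ is used only in the analysis.

For the final projection, we use a theorem of Cohen et al. (2016). If $\Psi$ has $m\ge C(r+\log(2/\delta))/\alpha^2$ rows of independent $N(0,1/m)$ entries, then every fixed $V$ satisfies
$$\|V^\top\Psi^\top\Psi V-V^\top V\|\le\alpha\big(\|V\|^2+\|V\|_F^2/r\big)$$
with probability $1-\delta/2$. Take $V=Z((\tilde K+\lambda I)^+)^{1/2}$, $r=6s$ and $\alpha=\varepsilon/6$. This gives (2) in the stated dimension. The running time follows from $1/\eta\le(2sTD)^{O(h+1)}\log(2t_{\max})/\varepsilon$. ∎

### A.7 Proofs of the applications

**Proof of Corollary 1.** Put $F_1(x,i)=x_i$ and
$$F_{j+1}(x,i)=\Big(\sum_{i'<i}\gamma^{i-i'}F_j(x,i')\Big)\otimes x_i.$$
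Then $\phi(x)=\sum_iF_r(x,i)$. Using running sums, this circuit has $S=O(r)$, $D=r$ and $T=O(L(d+r))$. Apply Theorem 1. ∎

For the other two corollaries, it suffices to find a circuit kernel within $\varepsilon\lambda/(4n^2)$ of $k$ entrywise. By Weyl's inequality, its statistical dimension is at most $s+1$. Embedding it with accuracy $\varepsilon/2$ then gives (2) for $k$. Below, $\zeta$ is an entrywise tolerance chosen small enough for this purpose.

**Proof of Corollary 2.** Consider the Gaussian kernel $e^{-\|\varphi-\psi\|^2/2}$ on Hilbert vectors of norm at most $\rho$, where $\rho\ge1$. It equals
$$e^{-\|\varphi\|^2/2}e^{-\|\psi\|^2/2}\sum_j\langle\varphi,\psi\rangle^j/j!.$$
Truncation at degree $O(\rho^2+\log(1/\zeta))$ discards a PSD kernel whose diagonal is a Poisson tail of size at most $\zeta$. This gives an approximating circuit without power gates.

Alternatively, the Gaussian kernel is within $\zeta$ of
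$$\left(\frac{1+\langle\varphi,\psi\rangle/t}{\sqrt{(1+\|\varphi\|^2/t)(1+\|\psi\|^2/t)}}\right)^t$$
for any $t\ge C\rho^4/\zeta$, as one sees by taking logarithms. This uses one power gate, and $t$ can be increased to meet the hypothesis of Theorem 3.

Use either approximation first with $\rho=R$, then pool over the bag, and use it again with $\rho=1/\tau$. An inner error $\zeta$ changes the outer kernel by at most $2\zeta/\tau^2$. The outer scaling weights take $B^2$ evaluations of the inner kernel. The first construction has $T=Bd\cdot\operatorname{poly}(R,1/\tau,\Lambda)$ and $S,D=\operatorname{poly}(R,1/\tau,\Lambda)$, so Theorem 1 applies. The second has $W=B$ and $h=1$, so Theorem 3 applies. ∎

For Corollary 3, we first replace the activations by sparse polynomials.

**Lemma 6.** *For $0<\zeta<1/2$, there are polynomials $f_0,f_1$ within $\zeta$ of $\kappa_0,\kappa_1$ on $[-1,1]$. Each has degree $O(\zeta^{-2})$ and $O(\log^2(1/\zeta))$ nonzero coefficients, which are positive and sum to one. Moreover, $f_1'(1)\le1$.*

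*Proof.* We have $\kappa_0(c)=1/2+\arcsin(c)/\pi$ and $\kappa_1'=\kappa_0$. Both functions therefore have nonnegative Taylor coefficients of size $O(t^{-3/2})$ that sum to one, and $\kappa_1'(1)=1$. Move all the mass above degree $C\zeta^{-2}$ to degree zero. This costs at most $\zeta/2$.

Now fix a parity and a dyadic range $b\le t<2b$. For $c\ne0$, the function $t\mapsto|c|^t$ is analytic and bounded by one on the disc $|t-3b/2|\le3b/2$. By Cauchy's estimates, its Taylor polynomial of degree $q$ has error at most $3^{-q}/2$ on the range. By Carathéodory's theorem, the coefficients in this class can be replaced by at most $q+1$ nonnegative ones with the same moments of orders $0,\dots,q$. Doing this in every class costs at most $3^{-q}$ in total, and preserves both the mass and the first moment. Take $q=\lceil\log_3(2/\zeta)\rceil$. ∎

These coefficients depend only on $\zeta$ and are stored as constants of the circuit.

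**Proof of Corollary 3.** We build a circuit on pairs $u=(x,i)$, with a separate copy of each gate for each of the $P$ shifts. Its only pooling gate is the final average. Thus $W=P$ and $h=0$. Let $p=\operatorname{poly}(s,P)$ be the smallest exponent allowed by Theorem 3 for statistical dimension $s+1$.

By (6),
$$C_{r+1}(u,v)=\sum_ow_o(u)w_o(v)\,\kappa_1\big(C_r(u+o,v+o)\big),\qquad\sum_ow_o(u)^2=1.$$
The weights depend on $r$ and are computed from the recursion $\sigma_{r+1}(u)^2=\operatorname{avg}_o\sigma_r(u+o)^2$. Where a $\sigma_r$ vanishes, choose any unit vector of weights, or any unit patch vector if $r=0$. This does not affect $k$, since $\Theta_r$ also vanishes there.

*Construction.* Write $f_1(c)=\sum_ta_tc^t$. The monomials with $t<p$ could compound to degree $p^\ell$, so we truncate them. We define polynomials $Q_r$ in formal variables called *leaves*, each of which stands for a correlation kernel. Let $Q_0$ be the leaf $C_0$. Let $\hat C_r$ be the part of $Q_r$ of degree at most $D_0$, scaled to have unit diagonal. Put
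$$Q_{r+1}(u,v)=\sum_ow_o(u)w_o(v)\Big[\sum_{1\le t<p}a_tQ_r^{\,t}+\sum_{t=0\text{ or }t\ge p}a_t\hat C_r^{\,t}\Big](u+o,v+o).$$
Each $\hat C_r^{\,t}$ in the second sum is a new leaf, realized by a constant input or a power gate. Every $Q_r$ evaluates to a correlation kernel.

The homogeneous parts of a product are convolutions of the homogeneous parts of its factors (Strassen, 1973). So all parts of degree at most $D_0$ are computed by $\operatorname{poly}(\ell,P,p,D_0,\log(1/\zeta))$ gates, each of degree at most $D_0$.

*The discarded terms.* Multiply every leaf by $1+\beta$, where $\beta=1/(4p\ell^2)$. Let $1+y_r$ be the supremum of the resulting diagonal of $Q_r$, so that $y_0=\beta$. We have $\sum_tta_t\le1$, and $(1+y)^t\le1+ty+t^2y^2$ when $0\le ty\le1$. Hence
$$y_{r+1}\le y_r+py_r^2+\beta\qquad\text{whenever }y_r\le1/p.$$
Induction gives $y_r\le(2r+1)\beta\le1/p$ for $r<\ell$. The terms of $Q_r$ of degree above $D_0$ therefore form a PSD kernel with diagonal at most $2(1+\beta)^{-D_0}$. This is at most $\zeta$ for some $D_0=O(p\ell^2\log(1/\zeta))$. Truncation and rescaling each change an entry by at most $\zeta$, so $|\hat C_r-Q_r|\le2\zeta$.

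*Total error.* Both $\kappa_1$ and every partial sum of monomials of $f_1$ are $1$-Lipschitz on $[-1,1]$. Also $\sum_o|w_o(u)w_o(v)|\le1$. Hence
$$\sup|Q_{r+1}-C_{r+1}|\le\sup|Q_r-C_r|+3\zeta,$$
and $|\hat C_r-C_r|\le3\ell\zeta$ for $r<\ell$.

Finally, evaluate (6) with $f_0(\hat C_r)$ and $f_1(\hat C_r)$ in place of $\kappa_0(C_r)$ and $\kappa_1(C_r)$, using power gates for exponents at least $p$. The resulting circuit has degree at most $(\ell+1)pD_0$. The function $\kappa_0$ is $1/2$-Hölder, $|f_0|\le1$ and $|\Theta_r|\le r+1$. The entrywise error is therefore $O(\ell^2\sqrt{\ell\zeta})$. It suffices to take $\log(1/\zeta)=O(\Lambda+\log\ell)$, and Theorem 3 completes the proof. ∎
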